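# Stochastic Optimization at the Cost of the Volume Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy maximization on $[0,1]^D$ of a function that lies between two envelopes of the same order, $c\,\ell(x,x^*)\le f(x^*)-f(x)\le\ell(x,x^*)$, where the semi-metric $\ell$ is unknown. The loss after $n$ evaluations is known to be $\tilde O(n^{-1/2})$. We determine how the hidden constant grows with $D$. If $\ell$ is the $\alpha$-th power of an unknown norm and $\kappa=c^{-1/\alpha}$, the minimax loss is $\sqrt{\kappa^D/n}$, up to factors polynomial in $D$, $\kappa$ and $\log n$. A parameter-free random walk attains this bound. More generally, its cost is the ratio between the volume of a near-optimal set and that of a convex body inside it. We also show that for every $c<1$, not knowing $\ell$ can cost a factor exponential in $D$.

## 1. Introduction

Let $\mathcal X=[0,1]^D$ with $D\ge2$, and let $f:\mathcal X\to[-1,1]$ attain its maximum $f^*$ at $x^*$. Evaluating $x$ returns an independent draw from a law on $[-1,1]$ that has mean $f(x)$ and depends measurably on $x$. After $n\ge3$ evaluations, an algorithm recommends a point $x(n)$ and suffers the loss
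$$R_n=f^*-f(x(n)).$$

Valko, Carpentier and Munos (2013) designed StoSOO for functions that are smooth with respect to an unknown semi-metric $\ell$. Their main example of near-optimality dimension $d=0$ is the class of functions with *matching envelopes*, whose global form is
$$c\,\ell(x,x^*)\le f^*-f(x)\le\ell(x,x^*)\qquad\text{for all }x\in\mathcal X,\tag{1}$$
with $0<c<1$. For the sup norm, they remark that the packing constant of this class is $(1/c)^D$.

When $d=0$, the dimension enters only through such a constant. We ask what the true constant is, and whether it depends on knowing $\ell$. We show that $(1/c)^D$ is the right answer, up to polynomial factors, for an *unknown* norm (Corollary 1 and Theorem 2). For a *known* norm, the answer can be exponentially smaller (Theorems 3 and 4). Thus adapting to $\ell$ is cheap in terms of $n$, but not in terms of $D$.

## 2. Background

*Hierarchical optimistic methods* include HOO (Bubeck et al., 2011), which needs the smoothness, and StoSOO, POO (Grill et al., 2015) and StroquOOL (Bartlett et al., 2019), which do not. Their guarantees count near-optimal cells or balls, and these counts can be exponential in $D$ even when $c=1$. Closest to our question, Liu, Shu and Wang (2024) study (1) for powers of a known metric. They bound the cumulative regret from above and below by quantities exponential in the doubling dimension, without showing that the two bases agree.

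*Approximately convex optimization* treats the case where $c$ is close to 1. Belloni et al. (2015) handle small additive errors by simulated annealing. Mangoubi and Vishnoi (2018) obtain polynomial time for relative errors $\tilde O(1/D)$, and ask whether this restriction is necessary. Singer and Vondrák (2015) and Risteski and Li (2016) prove superpolynomial lower bounds by hiding a random direction, as we also do. To our knowledge, the base of the exponential had not been determined for any fixed $c<1$.

**Table 1.** Base $B$ of the loss $\sqrt{B^D/n}$ under (1), for $\ell=\|\cdot\|^\alpha$ and $\kappa=c^{-1/\alpha}$.

| Norm | Base |
|---|---|
| unknown, even if Euclidean with a central maximizer | $\kappa$ |
| known Euclidean, central maximizer | at most $\kappa/\sqrt{2-\kappa^{-2}}$ |
| known sup norm | $\lfloor\kappa/2\rfloor+1$ (no exponential factor if $\kappa<2$) |

Our algorithm borrows several devices. The walk on a stack of level sets is that of diffusive nested sampling (Brewer et al., 2011). Its weights are adjusted in the spirit of Wang and Landau (2001), and its step shapes by the exchange rule for barycentric spanners (Awerbuch and Kleinberg, 2004). The analysis uses the random path method for electrical networks (Lyons and Peres, 2016). Our level sets may be disconnected, so the walk need not mix. We bound an escape probability instead, and this pays for the volume ratio only once.

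## 3. Algorithm

### 3.1 Assumptions

Write $\mathcal X_r=\{x\in\mathcal X:f(x)\ge f^*-r\}$. Our upper bound needs no semi-metric.

**Assumption.** There are $V\ge1$, $M\ge D$, and convex bodies $K(r)$, nondecreasing in $r>0$, such that $x^*\in K(r)\subset\mathcal X_r$ and, for all $r>0$:

- **A1 (volume ratio):** $\operatorname{vol}\mathcal X_{(1+1/M)r}\le V\operatorname{vol}K(r)$.
- **A2 (comparable shapes):** $\mathcal X_{(1+1/M)r}-x^*\subset M\,(K(r)-x^*)$.

We call the sets $K(r)$ *cores*. Both conditions persist when $M$ increases. In our examples, $V$ is exponential in $D$ and $M$ is linear in $D$. The algorithm knows neither these numbers nor the cores.

### 3.2 StoWalk

A *test* at $x$ averages $k$ fresh evaluations and returns their mean $\hat\mu$. Its width is $\omega_k=\sqrt{6\log(n)/k}$.

The basic procedure receives thresholds $\theta_1<\dots<\theta_J$ and looks for a point that passes the last one. Its states are a root $o$, at level 0, and the pairs $(x,j)$ with $x\in\mathcal X$ and $1\le j\le J$. Each level $j\ge1$ has a weight $w_j$, a step matrix $B_j$, and an anchor $y_j$.

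> **Algorithm 1. Walk**$(\theta_1,\dots,\theta_J;M,T,k)$
>
> **Initialization.** Set $\sigma=1/(4D^3M)$, $N=3J^2D\log_2M$, $\Lambda=8JN$ and $w_0=1$. For $j\ge1$, set $w_j=M^{JD}$ and $B_j=M^{-J}I$, and leave $y_j$ undefined.
>
> Run successive *phases*, each started at $o$, for at most $T$ steps in total. A step has three parts.
>
> **Propose.** From $o$, with probability $1/3$ propose $(x,1)$ with $x$ uniform in $\mathcal X$, and otherwise stay. From $(x,j)$, choose uniformly among $(x,j+1)$, $(x,j-1)$ and $(x+\sigma B_j\zeta,j)$, with $\zeta$ uniform in $[-1,1]^D$. Here $(x,0)$ means $o$.
>
> **Accept.** Reject proposals outside the state space. Accept a move from level $j$ to $(x',j')$ if a test at $x'$ gives $\hat\mu\ge\theta_{j'}$ and an independent coin of bias $\min(1,w_{j'}/w_j)$ succeeds. A move to $o$ needs only the coin.
>
> **Update.** If the state is now $(x,j)$, apply the first applicable rule, if any. Each rule ends the phase.
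>
> - (a) If $j=J$, stop with *success*.
> - (b) If $y_j$ is undefined, set $y_j=x$.
> - (c) If some coordinate $i$ of $B_j^{-1}(x-y_j)$ exceeds 2 in absolute value, replace column $i$ of $B_j$ by $x-y_j$.
> - (d) If this phase has spent more than $\Lambda$ times as long at level $j$ as at $o$, counting the initial time, halve $w_j$.

The main algorithm tries all dyadic values of $M$ and $T$. For each pair, it repeatedly halves its uncertainty $\lambda$ about $f^*$.

> **Algorithm 2. StoWalk**$(n)$
>
> Let $H=\lfloor\log_2n\rfloor$. At any time, $b$ denotes the maximum of $-1$ and of $\hat\mu-\omega_k$ over all past tests.
>
> For each $M,T\in\{2,4,\dots,2^H\}$ with $M\ge D$ and $k=\lfloor n/(41MTH^4)\rfloor\ge1$, put $q=1+1/(4M)$. Then run the following round for $\lambda=2,1,\dots,2^{2-H}$:
>
> 1. Let $J$ be the least integer with $(\lambda/4)q^J\ge2$, and put $r_j=(\lambda/4)q^{J-j}$.
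> 2. With the current $b$, form the guesses $F=b+i\lambda/(40M)$, for $0\le i\le40M$.
> 3. For each guess, run Walk $H$ times with $\theta_j=F-r_j$.
>
> **Output** the tested point with the largest $\hat\mu-\omega_k$, or any point if none was tested.

Each of the at most $H^2$ pairs $(M,T)$ makes at most $41MTH^2$ tests, so the budget is respected.

## 4. Analysis

In this section, $C$ denotes absolute constants. A test is *accurate* if $|\hat\mu-f(x)|\le\omega_k$. By Hoeffding's inequality, a test is inaccurate with probability at most $2n^{-3}$. Hence the event $\xi$ that all tests are accurate has probability at least $1-2n^{-2}$.

Call a run of Walk *calibrated* if A1–2 hold with its value of $M$, and
$$|F-f^*|\le\lambda/(40M),\qquad\omega_k\le\lambda/(40M).$$
Lemmas 1–4 concern a calibrated run. For $0\le j\le J$, define the decreasing sets $K_j=K(r_j/q)$ and $S_j=\mathcal X_{qr_j}$, and let $v_j=\operatorname{vol}K_j$. Then $K_j\subset S_j$ and $S_0=\mathcal X$.

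**Lemma 1.** *For $j<J$,*
$$\operatorname{vol}S_j\le Vv_{j+1},\qquad S_j-x^*\subset M(K_{j+1}-x^*).\tag{2}$$
*In particular, $\mathcal X-x^*\subset M^J(K_J-x^*)$. An accurate test reaches $\theta_j$ if $x\in K_j$, and does not reach it if $x\notin S_j$.*

*Proof.* Since $q^3\le1+1/M$, (2) follows from A1–2 at $r=r_{j+1}/q$. Iterating (2) gives the next claim. In an accurate test, $\hat\mu-F$ differs from $f(x)-f^*$ by at most $\lambda/(20M)$. The last claim follows because
$$qr_j-r_j\ge r_j-r_j/q=r_j/(4M+1)\ge\lambda/(20M).\qquad\square$$

We analyze the *ideal walk*, which additionally rejects every proposal $(x,j)$ with $x\notin S_j$. By Lemma 1, it agrees with the real walk as long as the tests are accurate. Let $p_j(x)$ be the probability that a test at $x$ reaches $\theta_j$, multiplied by $\mathbf 1\{x\in S_j\}$. Then $p_j\ge1/2$ on $K_j$.

During one phase, the weights, matrices and anchors are fixed. The proposal and acceptance steps then define a Markov kernel $\Pi$ on the whole state space. Let $Z$ be the set of states at which rule (a), (b) or (c) applies. An *excursion* starts at $o$ and ends at the first later time in $\{o\}\cup Z$. Let $p$ be the probability that it ends in $Z$, and $\tau_j$ the time it spends at level $j$. Let $u(a)$ be the probability of reaching $o$ before $Z$ from the state $a$. Finally, define the finite measures
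$$\pi(\{o\})=1,\qquad\pi(dx,j)=w_jp_j(x)\,dx,\qquad\mu(da,da')=\pi(da)\Pi(a,da').$$

**Lemma 2.** *The measure $\mu$ is symmetric, $\mathbb E\tau_j\le w_j\operatorname{vol}S_j$ for $j\ge1$, and*
$$\int(u(a)-u(a'))^2\,\mu(da,da')=2p.$$

*Proof.* Put $p_0=1$ and $Q_j=\sigma B_j[-1,1]^D$. In either direction, the density of $\mu$ between $(x,j)$ and $(x,j+1)$ is
$$\tfrac13\min(w_j,w_{j+1})\,p_j(x)\,p_{j+1}(x).\tag{3}$$
This includes the case $j=0$. Between $(x,j)$ and $(x',j)$, the density is
$$\tfrac13\,w_j\,p_j(x)\,p_j(x')\,\mathbf 1\{x'-x\in Q_j\}/\operatorname{vol}Q_j.\tag{4}$$
The rest of $\mu$ lies on the diagonal, so $\mu$ is symmetric.

By time reversal, the probability that the chain started at $o$ is at level $j$ at time $t$, without having returned to $o$, equals
$$\int_{\text{level }j}\mathbb P_a(\text{the first visit to }o\text{ is at time }t)\,\pi(da).$$
Summing over $t$ gives $\mathbb E\tau_j\le\pi(\text{level }j)\le w_j\operatorname{vol}S_j$. In particular, excursions are almost surely finite.

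We have $u=0$ on $Z$ and $u=\Pi u$ outside $\{o\}\cup Z$, while $u(o)=1$ and $\Pi u(o)=1-p$. By symmetry of $\mu$, the integral in the statement equals $2\int u\,(u-\Pi u)\,d\pi=2p$. $\square$

Call the weights *safe* if $w_j\operatorname{vol}S_j\ge1$ for every $j$. The next lemma is the main step. It uses three standard facts about convex bodies $K,K'\subset\mathbb R^D$.

- **F1** (Minkowski–Radon). If $g$ is the centroid of $K$, then $g-K\subset D(K-g)$.
- **F2.** A nonzero linear functional of a uniform point of $K$ has density at most $D/W$, where $W$ is the length of its range on $K$. Indeed, $K$ contains the double cone joining any section to two points where the functional is extremal.
- **F3** (McCann, 1997). The uniform laws on $K$ and $K'$ have a coupling $(U,U')$ such that, for every $t\in[0,1]$, the point $(1-t)U+tU'$ has density at most $1/\min(\operatorname{vol}K,\operatorname{vol}K')$. This is the displacement convexity of $\int\rho^m$, as $m\to\infty$.

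**Lemma 3.** *If the weights are safe, then $1/p\le CVD^{10}M^2J^2$.*

*Proof.* We construct a random path from $o$ through the cores that ends in $Z$ with probability at least $1/2$.

*Room for steps.* Let $K_j^-$ be $K_j$ shrunk by the factor $1-1/(2D)$ about its centroid. Then $\operatorname{vol}K_j^-\ge v_j/2$, and F1 gives
$$K_j^-+(K_j-K_j)/(4D^2)\subset K_j.$$
For $1\le j<J$, each column of $B_j$ is either $M^{-J}e_i$ or a difference of two points of $S_j$. By Lemma 1, it belongs to $M(K_{j+1}-K_{j+1})$. Hence $Q_j\subset(K_{j+1}-K_{j+1})/(4D^2)$. Since $K_{j+1}\subset K_j$, we obtain
$$\operatorname{conv}(K_j^-\cup K_{j+1}^-)+Q_j\subset K_j.\tag{5}$$

*The endpoint.* Let $U_j$ be uniform on $K_j^-$, with consecutive pairs coupled as in F3. Let $j^*\ge1$ be the first level with $\mathbb P((U_j,j)\in Z)\ge1/2$. It exists because all of level $J$ lies in $Z$.

Fix $1\le j<j^*$. Then $y_j$ is defined, and each coordinate of $B_j^{-1}(U_j-y_j)$ lies in $[-2,2]$ with probability more than $1/2$. By F2, the range of this coordinate has length at most $8D$ on $K_j^-$, and so at most $16D$ on $K_j$. Therefore
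$$\|B_j^{-1}(U_{j+1}-U_j)\|_\infty\le16D.$$

*The path.* Let $s=64D^5M$, and divide the segment from $U_j$ to $U_{j+1}$ into $s$ equal parts by points $x_0,\dots,x_s$. Then $\|B_j^{-1}(x_{i+1}-x_i)\|_\infty\le\sigma/D$. So the set $(x_i+Q_j)\cap(x_{i+1}+Q_j)$ has volume at least
$$(1-1/(2D))^D\operatorname{vol}Q_j\ge\tfrac12\operatorname{vol}Q_j.$$
Draw $x_i'$ uniformly from this set. By (5), it lies in $K_j$.

The path first moves from $o$ to $(U_1,1)$. At each level $j<j^*$, it visits $x_0,x_0',x_1,x_1',\dots,x_s$ and then moves up to $(U_{j+1},j+1)$. It ends at $(U_{j^*},j^*)$ after a deterministic number of steps, at most $3sJ$.

*Comparison with $\mu$.* Safety and (2) give, for $0\le j<J$,
$$\min(w_j,w_{j+1})\ge1/\operatorname{vol}S_j\ge1/(Vv_{j+1}).$$
An upward step from level $j$ has density at most $2/v_{j+1}$. It takes place in $K_{j+1}$, where (3) is at least $1/(12Vv_{j+1})$.

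By F3, each $x_i$ has density at most $2/v_{j+1}$. So the two ends of a step within level $j$ have joint density at most $4/(v_{j+1}\operatorname{vol}Q_j)$. On their support, (4) is at least $1/(12Vv_{j+1}\operatorname{vol}Q_j)$.

Thus the law of every step is at most $48V\mu$. By the Cauchy–Schwarz inequality on each step and Lemma 2,
$$\tfrac12\le\mathbb E\,[u(o)-u(U_{j^*},j^*)]\le3sJ\sqrt{96Vp}.\qquad\square$$

It remains to show that the weights stay safe and that there are few phases.

**Lemma 4.** *If $T\ge CVD^{12}M^2J^8\log^2M$ with $C$ large enough, the ideal walk succeeds with probability at least $1/2$.*

*Proof.* Ignore the time limit for now. The initial weights are safe, since $v_J\ge M^{-JD}$ by Lemma 1. Call a halving of $w_j$ *wrong* if $w_j\operatorname{vol}S_j<2$ just before it. We follow the walk until success or the first wrong halving. Until then, the weights are safe.

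Safe weights are at least 1, so each level has at most $JD\log_2M$ correct halvings. Rule (c) more than doubles $|\det B_j|$. This determinant starts at $M^{-JD}$ and is at most $D^{D/2}$ by Hadamard's inequality. So rule (c) applies at most $\frac32JD\log_2M$ times per level. Rule (b) applies at most once per level. Including the last one, there are at most $N$ phases.

Condition on the past at the start of a phase, and generate the phase from i.i.d. excursions. If rule (d) applies at level $j$ during excursion $i$, then $\tau_j^{(1)}+\dots+\tau_j^{(i)}>\Lambda i$. By the maximal inequality for averages of nonnegative i.i.d. variables, this occurs for some $i$ with probability at most $\mathbb E\tau_j/\Lambda$. By Lemma 2, the phase therefore ends in a wrong halving with probability at most $2J/\Lambda$. Over all phases, this probability is at most $2JN/\Lambda=1/4$.

By rule (d), a phase that ends during excursion $i$ has at most $(J\Lambda+1)i$ steps. It ends no later than the first excursion that reaches $Z$, so its expected length is at most $(J\Lambda+1)/p$. By Lemma 3, the expected total number of steps is at most
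$$N(J\Lambda+1)\cdot CVD^{10}M^2J^2\le T/4.$$
By Markov's inequality, the total exceeds $T$ with probability at most $1/4$. $\square$

**Theorem 1.** *Under A1–2, the loss of StoWalk satisfies*
$$\mathbb E R_n\le C\,D^6M^7\log^8(n)\,\sqrt{V/n}.$$

*Proof.* Round $M$ up to a power of two. Let $T$ be the least power of two above $C_1VD^{12}M^{10}\log^{10}n$, for a large absolute constant $C_1$. If $41MTH^4>n$, the claimed bound exceeds 2 for a suitable $C$, and there is nothing to prove.

Otherwise, the algorithm tries the pair $(M,T)$ with $k\ge n/(82MTH^4)$. In each of its rounds, $J\le CM\log n$, so $T$ meets the condition of Lemma 4. On $\xi$, we always have $b\le f^*$, and at the end $R_n\le f^*-b$.

Consider a round that starts with $0\le f^*-b\le\lambda$ and has $\omega_k\le\lambda/(40M)$. One of its guesses gives $H$ calibrated runs. Given the past, each of them fails with all its tests accurate with probability at most $1/2$, by Lemma 4. If one of them succeeds, then
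$$b\ge F-\lambda/4-\omega_k\ge f^*-\lambda/2.$$

The first round starts with $f^*-b\le2$. By induction, outside an event of probability $2n^{-2}+H2^{-H}$, the bound on $f^*-b$ is halved until $\lambda<40M\omega_k$ or the rounds run out. In that case, $R_n\le\max(40M\omega_k,4/n)$. Finally,
$$M\omega_k\le CM\sqrt{MT\log^5(n)/n}\le CD^6M^7\log^8(n)\sqrt{V/n}.\qquad\square$$

## 5. The case of matching envelopes

Fix $c\in(0,1)$ and $\alpha>0$, and let $\kappa=c^{-1/\alpha}$. Let $\mathcal F$ be the class of functions that satisfy (1) with $\ell(x,y)=h(x-y)^\alpha$, for some even convex $h:\mathbb R^D\to[0,\infty)$ vanishing only at 0. For instance, $h$ may be any norm.

**Corollary 1.** *Every $f\in\mathcal F$ satisfies A1–2 with $V=e\kappa^D$ and $M=\max(D,D/\alpha,2\kappa)$. Hence, without knowing $h$, $c$ or $\alpha$, StoWalk achieves*
$$\mathbb E R_n\le CM^{13}\log^8(n)\sqrt{\kappa^D/n}.$$

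*Proof.* Take $K(r)=\{x\in\mathcal X:\ell(x,x^*)\le r\}$, and put $\rho=\kappa(1+1/M)^{1/\alpha}\le\kappa e^{1/D}$. If $x\in\mathcal X_{(1+1/M)r}$, then $h(x-x^*)\le\rho r^{1/\alpha}$. By convexity, $x^*+(x-x^*)/\rho\in K(r)$. It remains to note that $\rho\le M$ and $\rho^D\le e\kappa^D$. $\square$

### 5.1 A matching lower bound

We use the following standard testing argument.

**Lemma 5.** *Let $f_0$ take values in $[-A,-\varepsilon]$. For a random index $v$, let $f_v\ge f_0$ have maximum 0 and agree with $f_0$ outside a set $E_v$. Suppose that $\mathbb P(x\in E_v)\le\beta\le1/4$ for every $x$, and that $A=\min\{1/2,\,1/(4\sqrt{n\beta})\}$. With rewards in $\{-1,1\}$, every algorithm has $\mathbb ER_n\ge\varepsilon/2$ on some $f_v$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of a run under $f_0$ and $f_v$. By the $\chi^2$ bound, an evaluation in $E_v$ contributes at most $\frac43A^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$. Other evaluations contribute nothing. Averaged over $v$, the divergence is therefore at most $\frac43A^2n\beta\le1/12$.

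By Pinsker's and Jensen's inequalities, the average of $\mathbb P_v(x(n)\in E_v)$ is at most $\beta+\sqrt{1/24}<1/2$. Outside $E_v$, the loss is at least $\varepsilon$. $\square$

Move the origin to the center of the cube. Write $|\cdot|$ for the standard Euclidean norm, and set $t=1/(D\kappa^2)$ and $\delta=t/6$. Let $\mathcal G\subset\mathcal F$ consist of the functions with $|x^*|\le\delta$ that satisfy (1) with $\ell(x,y)=L\|x-y\|^\alpha$. Here $L>0$, and $\|\cdot\|$ is any inner product norm with $t|z|\le\|z\|\le|z|$.

**Theorem 2.** *If $\kappa^{D-1}\ge11$, then every algorithm, even one that knows $c$, $\alpha$ and $f^*$, satisfies*
$$\sup_{f\in\mathcal G}\mathbb ER_n\ge\tfrac1{14}(6D^3\kappa^4)^{-\alpha}\min\Big\{1,\sqrt{\kappa^{D-1}/n}\Big\}.$$

*Proof.* Let $v$ be uniform on the unit sphere. Define
$$\|z\|_v^2=|z|^2-(1-t^2)\langle v,z\rangle^2,\qquad h_v(z)=\|z-\delta v\|_v,\qquad g(z)^2=|z|^2+t^2\delta^2.$$
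With $y=\langle v,z\rangle$, we have
$$h_v^2=g^2-(1-t^2)y^2-2t^2\delta y.$$
Maximizing over $y$ gives $h_v^2\le g^2+t^4\delta^2/(1-t^2)\le g^2/(1-t^2)$. Since $2t\delta|y|\le g^2$ and $|z|\le g$, we also have
$$h_v^2\ge g^2\,(1-t-y^2/|z|^2)\qquad\text{for }z\ne0.\tag{6}$$

Put $h_0=g/(\kappa\sqrt{1-t^2})$, and define
$$f_0=-Lh_0^\alpha,\qquad f_v=-L\min(h_0,h_v)^\alpha,\qquad E_v=\{h_v<h_0\}.$$
The upper bound on $h_v$ gives $h_v/\kappa\le\min(h_0,h_v)\le h_v$. So $f_v$ satisfies (1) with the norm $\|\cdot\|_v$ and $x^*=\delta v$.

By (6), a point $z\ne0$ can belong to $E_v$ only if
$$1-y^2/|z|^2<t+\kappa^{-2}/(1-t^2)\le\kappa^{-2}(1+2/D).$$
The left side has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{D-1}2,1)$. Hence
$$\mathbb P(z\in E_v)\le\big(\kappa^{-2}(1+2/D)\big)^{(D-1)/2}\le e\kappa^{1-D}=:\beta<1/4.$$
This also shows that $\kappa^{-2}(1+2/D)<1$. So $h_0(0)<g(0)=h_v(0)$, and $0\notin E_v$.

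Choose $L$ so that $\max|f_0|$ equals the value $A$ of Lemma 5, which is at least $\frac17\min\{1,\sqrt{\kappa^{D-1}/n}\}$. Then $f_v\in\mathcal G$. On the cube, $\max g/\min g\le\sqrt D/(t\delta)\le6D^3\kappa^4$. Lemma 5 therefore applies with $\varepsilon=A(6D^3\kappa^4)^{-\alpha}$. $\square$

Combining Corollary 1 and Theorem 2 identifies the base.

**Corollary 2.** *Fix $c$ and $\alpha$. Let $R_n^*$ be the minimax expected loss over any class between $\mathcal G$ and $\mathcal F$. If $D\to\infty$ with $n\ge\kappa^D$ and $\log\log n=o(D)$, then*
$$\big(n\,(R_n^*)^2\big)^{1/D}\to\kappa.$$

### 5.2 Examples

**Different orders in different directions.** Suppose that (1) holds with $\ell(x,y)=\sum_iL_i|x_i-y_i|^{\alpha_i}$, where $\alpha_i\ge1$. Take $K(r)$ as in Corollary 1, $M=\max(D,2/c)$ and $\rho=(1+1/M)/c$. Contracting each coordinate $i$ toward $x^*_i$ by the factor $\rho^{-1/\alpha_i}$ maps $\mathcal X_{(1+1/M)r}$ into $K(r)$. So A1 holds with $V=e\,c^{-\sum_i1/\alpha_i}$, and A2 follows from the convexity of $\ell$. StoWalk adapts to this smaller volume ratio.

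**Convex functions with relative errors.** For $\alpha=1$, the function $-f_v$ above is the convex function $Lh_v$ observed with relative error at most $1-c$. Suppose that evaluations of $f_v$ are exact. The runs on $f_0$ and $f_v$ then agree until a query enters $E_v$, so the output lies in $E_v$ with probability at most $(n+1)e\,c^{D-1}$. Thus inverse-polynomial accuracy needs superpolynomially many value queries whenever $(1-c)D/\log D\to\infty$. For value oracles, this confirms the threshold expected by Mangoubi and Vishnoi (2018).

## 6. Comparison with tuned algorithms

We now give the algorithm the semi-metric. First we consider the same class $\mathcal G$ as in Theorem 2.

**Theorem 3.** *Let $B>\kappa/\sqrt{2-\kappa^{-2}}$. An algorithm that knows $\ell$ and $c$ achieves, for every $f\in\mathcal G$,*
$$\mathbb ER_n\le C(c,\alpha,B)\log(n)\sqrt{B^D/n}.$$

Since $\kappa>1$, we may take $B<\kappa$. So for every $c<1$, not knowing $\ell$ costs a factor exponential in $D$.

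*Proof.* All norms and inner products are those given by $\ell$. Choose $\kappa'>\kappa$ with $\kappa'/\sqrt{2-\kappa'^{-2}}<B$, and put $s=1-\kappa'^{-2}$. There is a set $U$ of $(1-s^2)^{-D/2}e^{o(D)}$ unit vectors such that every unit vector has inner product at least $s$ with a member of $U$ (Wyner, 1967). Thus $|U|=O(B^D)$. Since $\kappa'>\kappa$, we can fix small $\theta,\gamma>0$ with
$$(\theta^2+2/\kappa'^2)^{\alpha/2}+2\gamma\le c\,(2-4\theta)^{\alpha/2}.\tag{7}$$

Start from $y=0$ and $r=\delta$. While $\omega_k\le\gamma Lr^\alpha$, test the points $y+ru$ for $u\in U$, and let $\hat u$ give the best result. Then replace $y$ by $y+\theta r\hat u/2$ and $r$ by $r\sqrt{1-\theta^2/2}$. Return the final $y$.

We claim that accurate tests preserve $\|x^*-y\|\le r$. Put $z=(x^*-y)/r$. If $\|z\|\le1-\theta$, then
$$\|z-\theta\hat u/2\|\le1-\theta/2\le\sqrt{1-\theta^2/2}.$$
Otherwise, some $u\in U$ satisfies
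$$\|z-u\|^2\le(1-\|z\|)^2+2\|z\|(1-s)\le\theta^2+2/\kappa'^2.$$
By (1), $c\|z-\hat u\|^\alpha\le\|z-u\|^\alpha+2\gamma$. So (7) gives $\|z-\hat u\|^2\le2-4\theta$, and hence $\langle z,\hat u\rangle\ge\theta$. It follows that $\|z-\theta\hat u/2\|^2\le1-\theta^2/2$, which proves the claim.

With accurate tests, every query or center $x$ satisfies $|x|\le2\delta/t+\delta\le1/2$, and so lies in the cube. If one leaves the cube, the algorithm stops and returns 0.

By (1), $L\delta^\alpha\le2/c$. So we may stop after $I=O(\log n)$ rounds, when $Lr^\alpha\le1/n$. Take $k=\lfloor n/(I|U|)\rfloor$; the bound is trivial if $k=0$. With probability at least $1-2n^{-2}$, the loss is at most $\max(\omega_k/\gamma,1/n)$. $\square$

Finally, we return to the sup norm example of Valko et al. (2013), with the maximizer anywhere in $[0,1]^D$.

**Theorem 4.** *Let $m=\lfloor\kappa/2\rfloor+1$, and consider the functions that satisfy (1) with $\ell(x,y)=L\|x-y\|_\infty^\alpha$ for some $L>0$. Their minimax loss is at most $C(c,\alpha)\log(n)\sqrt{Dm^D/n}$. If $\kappa\ge2$, it is at least $\frac18\min\{1,\sqrt{m^D/n}\}$, even if $L$ is revealed.*

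*Proof.* Since $\kappa<2m$, there is $\theta\in(0,1/(2m)]$ with $\gamma=c(1-\theta)^\alpha-(2m)^{-\alpha}>0$.

Maintain a box, initially $\mathcal X$, and let $r$ be the length of a longest side. Split each of the two faces orthogonal to that side into a regular grid of $m^{D-1}$ cells, and test their centers. Remove a slab of thickness $\theta r$ along the face whose best result is lower. After $I=D\lceil\log(n)/(\alpha\theta)\rceil$ cuts, return any point of the box. Take $k=\lfloor n/(2Im^{D-1})\rfloor$; again the bound is trivial if $k=0$.

Suppose that $x^*$ is in the box and within $\theta r$ of one of the two faces. Some center on that face has loss at most $L(r/(2m))^\alpha$. Every point of the opposite face has loss at least $cL((1-\theta)r)^\alpha$. So accurate tests keep $x^*$ in the box as long as $\gamma Lr^\alpha>2\omega_k$. When this inequality first fails, every point of the box has loss at most $2\omega_k/\gamma$.

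Every $D$ cuts multiply $r$ by at most $1-\theta$, so $r^\alpha\le1/n$ at the end. Also, $L\le2^{1+\alpha}/c$ by (1). With accurate tests, the loss is thus at most $\max(2\omega_k/\gamma,L/n)$, which gives the upper bound.

For the lower bound, let $v$ be uniform on $\{0,\frac1{m-1},\dots,1\}^D$, and put
$$f_0=-Lc,\qquad f_v(x)=-L\min(1/\kappa,\|x-v\|_\infty)^\alpha.$$
Each $f_v$ satisfies (1), because $\|x-v\|_\infty\le1$. The sets $E_v=\{\|x-v\|_\infty<1/\kappa\}$ are disjoint, because $1/(m-1)\ge2/\kappa$. Apply Lemma 5 with $\beta=m^{-D}$ and $\varepsilon=A=Lc$. $\square$

## 7. Conclusion

For envelopes of the same order in an unknown norm, the exponential cost of dimension is exactly their volume ratio $\kappa^D$. A single parameter-free algorithm attains it, and knowing the norm can lower it.

We did not optimize the polynomial factors, and in fixed dimension our logarithmic factor is worse than that of the tree-based methods. The envelopes in (1) are global; for local envelopes, the constants in A1–2 must also account for finding the neighborhood where they hold. The exact base for a known Euclidean norm remains open.
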